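\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Oh}{\widehat{\Omega}}
\newcommand{\nel}{n_{el}}
\newcommand{\Ceq}{C_{\mathrm{eq}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bAt}{\widetilde{\mathbf{A}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Dst}{\mathbf{D}^{\mathrm{st}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fCt}{\widetilde{\mathfrak{C}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Geometry inclusion in isogeometric Fast Diagonalization preconditioners: rigidity of B-spline scalings and a degree-robust substitute}
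\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor product preconditioners for Isogeometric Analysis commonly account for the geometry through a diagonal scaling of the B-spline coefficients. Their robustness in the degree $p$ has been supported by experiments only. We prove that it fails, and that no choice of the diagonal entries can restore it. On uniform open knot vectors of maximal smoothness, with between $2(p+1)$ and $L(p+1)$ elements per direction, every scaling that varies by a fixed factor among the interior B-splines gives a condition number exponential in $p$. We then show that the obstruction disappears in a different basis. For an arbitrary knot vector we construct a basis of Gauss--Lobatto type, in which a diagonal matrix reproduces multiplication by a given smooth positive function up to an error $O(\min\{1,ph\})$, both in $L^2$ and in $H^1$. The resulting preconditioner includes the geometry, is robust in the degree and in the knots, and costs twice as much as a Fast Diagonalization solve. We apply it to the All-Floating IETI method for compressible linear elasticity.
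\vskip 1mm
\noindent
\textbf{Keywords:} Isogeometric Analysis, preconditioners, Fast Diagonalization, diagonal scaling, B-splines, IETI.
\end{abstract}

\section{Introduction}

Isogeometric Analysis (IgA), see \cite{HCB}, discretizes a partial differential equation with the splines that represent its domain. It is most attractive with high degree and maximal smoothness, and then it needs linear solvers that are insensitive to the degree $p$ as well as to the mesh-size $h$.

This work is about the way such solvers take the geometry into account. On a single patch, the Fast Diagonalization (FD) method \cite{LRT} provides a preconditioner whose condition number is bounded independently of $h$ and $p$, but grows with the distortion of the parametrization \cite{ST}. The usual remedy has two steps. The coefficients are first approximated by separable ones, which gives a matrix $\bAt$ that FD can still invert. This matrix is then replaced by $\bD^{1/2}\bAt\bD^{1/2}$, where $\bD$ is diagonal and is chosen to match the diagonal of the system matrix. The first step preserves the robustness. The question is whether the second one does.

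We start from the All-Floating IETI (AF-IETI) method of Bosy, Montardini, Sangalli and Tani \cite{BMST}, which uses FD as an inexact local solver for multi-patch elasticity. The spectral analysis of that paper concerns unscaled local solvers, whereas its experiments, which show a mild dependence on $p$, use scaled ones. The same scaling appears in preconditioners for the Stokes system \cite{MST}, for the heat equation \cite{MNST,BKLMST} and for the mass matrix \cite{LST}. In the last case, Loli, Sangalli and Tani prove that the condition number tends to $1$ as $h\to0$ at fixed degree. To our knowledge, neither a bound uniform in $p$ nor a counterexample was available for these preconditioners.

We answer the question in the negative, and we give a substitute.
\begin{itemize}
\item \emph{B-spline scalings are rigid.} Take a uniform open knot vector of maximal smoothness with at least $2(p+1)$ elements. A diagonal operator of $L^2$ norm one is constant, up to $Ce^{-cp}$, on the interior B-splines within $O(p)$ elements from the boundary (Theorem~\ref{thm:rigidity}). On such meshes with $O(p)$ elements per direction, \emph{every} scaling that varies by a fixed factor among the interior B-splines therefore has an exponentially large condition number. This applies to the standard scaling whenever the function it approximates is not constant, even if the parametrization is polynomial (Theorem~\ref{thm:lower}).
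\item \emph{A change of basis removes the obstruction.} For any degree and knots, a univariate symmetric eigenproblem defines a basis in which diagonal scaling is stable. Given a sufficiently smooth scaling function, the condition number is at most $\kappa_\infty+C\min\{1,ph\}$, where $\kappa_\infty$ is the condition number of the scaled continuous problem (Theorem~\ref{thm:main}). With these local solvers, AF-IETI has the same condition number as with exact ones, up to a factor independent of the degree, the knots and the patch-size (Proposition~\ref{prop:ieti}).
\end{itemize}
We also find a second defect of the standard scaling, due to the absence of boundary conditions in the all-floating local problems. Unless the separable approximation satisfies an identity on the boundary, the local condition number grows at least like $h^{-2}$ for each fixed $p\ge2$ (Proposition~\ref{prop:h}). The new scaling is free of this defect too. All our lower bounds are asymptotic, and they concern condition numbers rather than iteration counts. They do not contradict the experiments at moderate $p$ and $h$ in the papers above.

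We recall some related work. Degree-explicit bounds for dual-primal IETI are given in \cite{SchT}, FD-based local solvers for that method in \cite{MSSTT}, and an FFT-based variant of FD in \cite{MTT}. The B-spline basis is known to be exponentially ill-conditioned, see \cite{deBoor,SS}, but this alone does not imply rigidity (Remark~\ref{rmk:bernstein}). The idea of representing a multiplication operator in the eigenbasis of a position matrix comes from quantum chemistry \cite{HEG}. Our position matrix is designed to preserve boundary values and to be accurate in two norms at once. The estimate it satisfies is a degree-explicit form of superapproximation \cite{NS,Bert}, and it relies on the approximation constant of \cite{SMS}. For the mass matrix, another substitute for the scaling is the weight-adjusted inverse of \cite{CE}, for which we obtain a degree-explicit bound as a by-product.

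The exposition proceeds as follows. Section~\ref{sec:prel} collects the facts on splines that we need, and Section~\ref{sec:model} describes the model problems and the standard preconditioner. The lower bounds are proved in Section~\ref{sec:neg}. The new scaling is defined and analyzed in Section~\ref{sec:pos}, and Section~\ref{sec:con} draws the conclusions.

\section{Preliminaries}\label{sec:prel}

\subsection{B-splines}

Let $p\ge1$ be the degree and $k:=p+1$ the order. Given an open knot vector on $[0,1]$ with interior multiplicities at most $p$, we denote by $b_1,b_2,\dots$ its B-splines and by $\mathcal S\subset H^1(0,1)$ their span \cite{deBoor}. On $\Oh:=(0,1)^d$, $d\in\{2,3\}$, we consider the space $V:=\mathcal S_1\otimes\dots\otimes\mathcal S_d$, with basis $B_{\vect i}(\vect x):=b_{i_1}(x_1)\cdots b_{i_d}(x_d)$. The mesh-size $h$ is the largest knot span in any direction. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the $L^2$ and $H^1$ norms.

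We use three known results. First, let $Q$ be the $L^2$ projection onto a univariate spline space of any degree $\ge0$, with arbitrary knot spans of length at most $h$. By \cite{SMS},
\begin{equation}\label{eq:sms}
\|u-Qu\|_0\le \frac h\pi\,\|u'\|_0\qquad\forall\,u\in H^1(0,1).
\end{equation}
This is proved there for maximal smoothness, and lowering the smoothness enlarges the space. Second, on uniform meshes, the polynomial inverse inequality \cite[Theorem 4.76]{Schwab} gives
\begin{equation}\label{eq:inverse}
\|u\|_1\le Cp^2h^{-1}\|u\|_0\qquad\forall\,u\in V .
\end{equation}
Third, the bound of \cite{SS} on the condition number of the B-spline basis gives, with $w_{\vect i}:=\int_{\Oh}B_{\vect i}$,
\begin{equation}\label{eq:stab}
(k2^k)^{-2d}\sum_{\vect i}w_{\vect i}c_{\vect i}^2\le\Big\|\sum_{\vect i}c_{\vect i}B_{\vect i}\Big\|_0^2\le\sum_{\vect i}w_{\vect i}c_{\vect i}^2 .
\end{equation}

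The following assumption is needed only for the lower bounds.

\begin{ass}\label{ass:uniform}
In each direction there are $\nel\ge2k$ elements of length $h=1/\nel$, and the interior knots are simple.
\end{ass}

In this case $b_k,\dots,b_{\nel}$ are translates of each other, and we call them \emph{interior}. We call $B_{\vect i}$ interior if all its factors are. The B-spline $b_p$, which precedes the first interior one, has knots $0,0,h,\dots,ph$.

\subsection{Cardinal B-splines}

Let $N_q$ and $N_q^*$ be the B-splines of order $q$ and unit integral with knots $0,1,\dots,q$ and $0,0,1,\dots,q-1$, respectively. We write $\Delta f:=f-f(\cdot-1)$, so that the $n$-th derivative of $N_{q+n}$ is $\Delta^nN_q$.

\begin{lemma}\label{l:cardinal}
Let $k\ge15$, $\epsilon_0:=1$ and $\epsilon_n:=(6n/k)^{n/2}$. Then, for $n\ge0$ and $R\ge1$,
\begin{equation}\label{eq:cardinal}
\|\Delta^nN_k\|_{L^2(\mathbb R)}\le\epsilon_n,\qquad
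\Big\|N_k^*-\sum_{n=0}^{R-1}\frac{k}{k+n}\Delta^nN_k\Big\|_{L^2(\mathbb R)}\le2\epsilon_R .
\end{equation}
\end{lemma}

\begin{proof}
Let $y:=|\sin(\theta/2)|$. The Fourier transform of $N_1$ satisfies
$|\widehat N_1(\theta)|\le y/\arcsin y\le(1+y^2/6)^{-1}\le e^{-y^2/7}$.
Since $\widehat N_q=\widehat N_1^{\,q}$ and $N_1$ has unit norm, Plancherel's identity gives, for $q\in\{k-1,k\}$,
\begin{equation}\label{eq:diffN}
\|\Delta^nN_q\|_{L^2(\mathbb R)}\le\sup_{y\ge0}\,(2y)^ne^{-(q-1)y^2/7}=\Big(\frac{14\,n}{e(q-1)}\Big)^{n/2}\le\epsilon_n .
\end{equation}
The differentiation formula for B-splines and the Cox--de Boor recursion give
\[
(N_q^*)'=\frac q{q-1}\big(N_{q-1}^*-N_{q-1}\big),\qquad (q-1)N_q^*-x\,(N_q^*)'=qN_{q-1}.
\]
By iterating the first identity we get
\[
N_k^*=\sum_{n=0}^{R-1}\frac k{k+n}\Delta^nN_k+\frac k{k+R}\,z,\qquad z:=(N^*_{k+R})^{(R)} .
\]
Differentiating the second one $R$ times, with $q=k+R$, we get $(k-1)z-xz'=(k+R)\Delta^RN_{k-1}$. We multiply by $z$, integrate by parts and use \eqref{eq:diffN}. The result is $(k-\frac12)\|z\|_{L^2(\mathbb R)}\le(k+R)\epsilon_R$, which implies the second bound.
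\end{proof}

\section{Model problems and their preconditioning}\label{sec:model}

Let $\Omega=\mathcal F(\Oh)$ be a patch, rescaled to unit diameter, where $\mathcal F$ is a $C^1$ diffeomorphism up to the boundary. We denote its Jacobian by $J$ and set $\varrho:=|\det J|$. Functions on $\Omega$ are identified with their pull-backs. We consider two pairs of bilinear forms, where $a$ is the form to be inverted and $\widetilde a$ is its separable approximation.

\paragraph{Problem (M).} This is the mass matrix problem of \cite{LST}, with
$a(u,v):=\int_{\Oh}\varrho\,uv$ and $\widetilde a(u,v):=\int_{\Oh}uv$.

\paragraph{Problem (E).} This is the local elasticity problem of \cite{BMST}, posed without boundary conditions. With fixed Lam\'e coefficients $\mu>0$ and $\lambda\ge0$,
\[
a(\vect u,\vect v):=\int_\Omega 2\mu\,\varepsilon(\vect u):\varepsilon(\vect v)+\lambda(\nabla\cdot\vect u)(\nabla\cdot\vect v)+\vect u\cdot\vect v .
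\]
Its restriction to the $l$-th component is $\int_{\Oh}\nabla u^T\fC_l\nabla v+\varrho\,uv$, where
$\fC_l:=\varrho\,J^{-1}\big(\mu\mathbf I+(\mu+\lambda)\mathbf e_l\mathbf e_l^T\big)J^{-T}$. We set
\[
\widetilde a(\vect u,\vect v):=\sum_{l=1}^d\int_{\Oh}\nabla u_l^T\fCt_l\nabla v_l+\widetilde\varrho_l\,u_lv_l,\qquad
\widetilde\varrho_l:=\prod_{q=1}^d\beta_{l,q}(x_q),\qquad
\fCt_l:=\widetilde\varrho_l\diag\big(\sigma_{l,1}(x_1),\dots,\sigma_{l,d}(x_d)\big),
\]
where $\beta_{l,q}$ and $\sigma_{l,q}$ are positive continuous functions on $[0,1]$, independent of the discretization.

\medskip
Most of our results use only the following property of the symmetric forms $a$ and $\widetilde a$. It holds for (M) with $s=0$ and $n_c=1$, and for (E), by Korn's inequality, with $s=1$ and $n_c=d$.

\begin{ass}\label{ass:eq}
There are $s\in\{0,1\}$ and $\Ceq\ge1$ such that, for all $u\in[H^s(\Oh)]^{n_c}$, both $a(u,u)$ and $\widetilde a(u,u)$ lie between $\Ceq^{-1}\|u\|_s^2$ and $\Ceq\|u\|_s^2$.
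\end{ass}

Let $\bA$ and $\bAt$ be the matrices of the two forms in the B-spline basis of $V^{n_c}$. Clearly $\kappa(\bAt^{-1}\bA)\le\Ceq^4$. In both model problems $\bAt$ is block-diagonal, and the FD method writes the inverse of each block as
\begin{equation}\label{eq:fd}
\bAt_l^{-1}=\mathbf U\mathbf\Lambda^{-1}\mathbf U^T,\qquad\mathbf U=U_d\otimes\dots\otimes U_1,\qquad\mathbf\Lambda\text{ diagonal}.
\end{equation}
For a positive diagonal matrix $\bD$, with entries $D_{l,\vect i}$, the scaled preconditioner and the standard choice of $\bD$ are
\begin{equation}\label{eq:PD}
\bP_{\bD}:=\bD^{1/2}\bAt\,\bD^{1/2},\qquad\Dst:=\diag(\bA)\diag(\bAt)^{-1}.
\end{equation}

We identify the function that $\Dst$ approximates, under Assumption~\ref{ass:uniform}. Let $\omega_i:=h^2\|b_i'\|_0^2/\|b_i\|_0^2$. Suppose that $b_{i_2},\dots,b_{i_d}$ are interior and that $\vect y$ is in the support of $B_{\vect i}$. Then $\int\partial_qB_{\vect i}\,\partial_{q'}B_{\vect i}=0$ for $q\ne q'$, and $\|B_{\vect i}\|_0\le kh\|\nabla B_{\vect i}\|_0$. Freezing the coefficients at $\vect y$, we find for (E)
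\begin{equation}\label{eq:freeze}
D^{\mathrm{st}}_{l,\vect i}=\frac{\sum_q\omega_{i_q}[\fC_l(\vect y)]_{q,q}}{\sum_q\omega_{i_q}[\fCt_l(\vect y)]_{q,q}}+o(1)\qquad\text{as }kh\to0,
\end{equation}
uniformly in $p$, $\vect i$ and $\vect y$. In particular, for interior $B_{\vect i}$,
\begin{equation}\label{eq:rho}
D^{\mathrm{st}}_{l,\vect i}=\rho_l(\vect y)+o(1),\qquad\text{where }\rho_l:=\tr\fC_l/\tr\fCt_l .
\end{equation}
For (M), \eqref{eq:rho} holds with $\rho_1:=\varrho$. Thus the scaling is meant to imitate the form $\widetilde a(\rho^{1/2}u,\rho^{1/2}v)$.

\section{Scaling in the B-spline basis}\label{sec:neg}

Assumption~\ref{ass:uniform} is in force throughout this section.

\subsection{Rigidity of diagonal operators}

Lemma~\ref{l:cardinal} says that $b_p$ is exponentially close to a combination of interior B-splines. We show that a bounded diagonal operator can respect this relation only if it is almost a multiple of the identity.

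For a sequence $F(0),F(1),\dots$ we set
\[
F^{[n]}:=\sum_{t=0}^n(-1)^t\binom ntF(t),\qquad\mathcal L_R(F):=\sum_{n=0}^{R-1}\frac k{k+n}F^{[n]} .
\]
With $(x)_j:=x(x+1)\cdots(x+j-1)$, we also introduce the polynomials
\[
e_n(t):=(-1)^n\binom tn,\qquad f_j(t):=\frac{(k+t)_j}{(k)_j}.
\]
Then $e_n^{[l]}$ is the Kronecker symbol, and Newton's formula reads $F(t)=\sum_{n\le t}F^{[n]}e_n(t)$.

\begin{lemma}\label{l:cauchy}
Let $R\le k$, $0\le j\le k$ and $n\ge0$. Then $|\mathcal L_R(e_nf_j)|\le2^{2R+j}$, and
\begin{equation}\label{eq:cauchy}
\mathcal L_R(e_nf_j)=\frac k{k+n+j}\qquad\text{if }n+j<R .
\end{equation}
Moreover, there is a function $\phi_j$, supported in $[0,2k]$, such that $|\phi_j|\le4^j$ and $\int\phi_j\,N_k(\cdot-t)=f_j(t)$ for $t=0,\dots,k$.
\end{lemma}

\begin{proof}
We have $|\mathcal L_R(F)|\le2^R\max_{t<R}|F(t)|$, while $|e_n(t)|\le2^R$ and $f_j(t)\le2^j$ for $0\le t<R$. This gives the first bound. Formula \eqref{eq:cauchy} is clear for $j=0$. It follows by induction on $j$ from
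\[
(k+j)\,e_nf_{j+1}=(k+j+n)\,e_nf_j-(n+1)\,e_{n+1}f_j .
\]
Finally, let $\Phi_j(x):=\frac{j!}{(j+k)!}\frac{(x)_{j+k}}{(k)_j}$, and let $\phi_j$ be the restriction of $\Phi_j^{(k)}$ to $[0,2k]$. The integral of $\Phi_j^{(k)}N_k(\cdot-t)$ is the $k$-th forward difference of $\Phi_j$ at $t$, which equals $f_j(t)$. By the Leibniz rule, $(k)_j\,\phi_j(x)$ is the mean of the products of $j$ distinct factors among $x,x+1,\dots,x+j+k-1$. These factors lie in $[0,4k]$, so that $|\phi_j|\le4^j$.
\end{proof}

\begin{theorem}\label{thm:rigidity}
For each integer $L\ge2$ there are $c,C>0$, depending only on $L$, with the following property. Let Assumption~\ref{ass:uniform} hold, let $I:=\min\{\nel,Lk\}$, and let $m_p,\dots,m_I$ be real numbers. If $T$ is the operator on $\mathrm{span}\{b_p,\dots,b_I\}\subset L^2(0,1)$ defined by $Tb_i=m_ib_i$, then
\begin{equation}\label{eq:rigidity}
\max_{k\le i\le I}|m_i-m_p|\le Ce^{-cp}\,\|T\| .
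\end{equation}
\end{theorem}

\begin{proof}
Each $m_i$ is an eigenvalue, so $|m_i|\le\|T\|$, and we may assume that $k$ exceeds any given constant depending on $L$. Replacing $T$ by $(T-m_p)/(2\|T\|)$, we may also assume that $m_p=0$ and $\|T\|\le1$. We rescale to $h=1$ and write $m(t):=m_{k+t}$. Then
\[
TN_k^*=0,\qquad TN_k(\cdot-t)=m(t)\,N_k(\cdot-t)\quad\text{for }0\le t\le I-k .
\]
Note that $I\ge 2k$. Let $\beta:=2^{-19}$, and fix $\gamma\in(0,1)$ such that $2\gamma\log_2(4e/\gamma)+6\gamma\le\beta$. We set $R:=\lfloor\beta k\rfloor$ and $r:=\lfloor\gamma k\rfloor$. For large $k$,
\begin{equation}\label{eq:param}
0<2r<R,\qquad\epsilon_n\le2^{-8n}\ \text{ for }n\le R,\qquad(4ek/r)^{2r}\,2^{-R}\le2\cdot2^{-6r}.
\end{equation}

\emph{Step 1: moments.} The moment sequence of $\phi\in L^2(0,I)$ is $F(t):=\int\phi\,N_k(\cdot-t)$. Since $F^{[n]}=\int\phi\,\Delta^nN_k$, Lemma~\ref{l:cardinal} gives
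\begin{equation}\label{eq:moments}
|F^{[n]}|\le2^{-8n}\|\phi\|_0\ \text{ for }n\le R,\qquad\Big|\int\phi\,N_k^*-\mathcal L_R(F)\Big|\le2\cdot2^{-8R}\|\phi\|_0 .
\end{equation}
The first bound also holds for differences that start at any other index. Let $T^*\phi$ denote the adjoint of $T$ applied to the orthogonal projection of $\phi$ onto the domain of $T$. This function has norm at most $\|\phi\|_0$, its moment sequence is $mF$, and it is orthogonal to $N_k^*$. Applying \eqref{eq:moments} to $T^*\phi_0$ and to $T^*\phi_j$, we obtain
\[
|m^{[n]}|\le\sqrt{2k}\,2^{-8n}\ \text{ for }n\le R,\qquad|\mathcal L_R(mf_j)|\le2\sqrt{2k}\,4^r2^{-8R}\ \text{ for }j\le r .
\]
By Newton's formula, $\mathcal L_R(mf_j)=\sum_{n<R}m^{[n]}\mathcal L_R(e_nf_j)$. We use \eqref{eq:cauchy} for $n<R-r$, and the first bound of Lemma~\ref{l:cauchy} for the other $r$ terms. Hence, for $j=0,\dots,r$,
\begin{equation}\label{eq:system}
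\Big|\sum_{n<R-r}\frac{k\,m^{[n]}}{k+n+j}\Big|\le\sqrt{2k}\,\big(2\cdot2^{2r-8R}+r\,2^{9r-6R}\big)\le k^22^{-R}.
\end{equation}

\emph{Step 2: inversion of the Cauchy matrix.} Fix $l\in\{0,\dots,r\}$. Let $\ell$ be the polynomial of degree $r$ that equals $1$ at $l$ and vanishes at the other points of $\{0,\dots,r\}$. We expand in partial fractions
\[
Z(z):=\ell(z)\,\frac{(k+l)_{r+1}}{(k+z)_{r+1}}=\sum_{j=0}^r\frac{k\,\alpha_j}{k+z+j},\qquad
k|\alpha_j|=\frac{|\ell(-k-j)|\,(k+l)_{r+1}}{j!\,(r-j)!} .
\]
Here $|\ell(-k-j)|\le(2k)^r/(l!\,(r-l)!)\le(4k)^r/r!$ and $(k+l)_{r+1}\le(2k)^{r+1}$. Thus
\[
\sum_{j=0}^r|\alpha_j|\le2\big((4k)^r/r!\big)^2\le2\,(4ek/r)^{2r}.
\]
The function $Z$ agrees with $\ell$ on $\{0,\dots,r\}$, and for integers $n>r$
\[
|Z(n)|\le|\ell(n)|\le\frac{n!}{(n-r)!\,l!\,(r-l)!}\le3^n .
\]
We combine the sums in \eqref{eq:system} with the coefficients $\alpha_j$ and use \eqref{eq:param}:
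\[
|m^{[l]}|\le2\,(4ek/r)^{2r}k^22^{-R}+\sqrt{2k}\sum_{n>r}3^n2^{-8n}\le5k^22^{-6r}.
\]
Newton's formula now gives $|m(t)|\le5k^22^{-5r}\le2^{-r}$ for $0\le t\le r$ and large $k$.

\emph{Step 3: propagation.} We claim that, for $i=0,1,\dots$,
\begin{equation}\label{eq:propagation}
|m(t)|\le2^{-r/9^i}\qquad\text{for }ir\le t<(i+1)r,\quad t\le I-k .
\end{equation}
The case $i=0$ is Step 2. Assume the claim for $i$, and let $F:=m^{M}$ with $M:=9^{i+1}$. This is the moment sequence of $(T^*)^M1$, a function of norm at most $\sqrt{Lk}$. Consider the differences of $F$ that start at $ir$. Those of order $n<r$ are at most $2^r2^{-9r}$, by the induction hypothesis. Those of order $r\le n<2r$ are at most $\sqrt{Lk}\,2^{-8r}$, by \eqref{eq:moments}. Newton's formula gives
\[
|F(t)|\le4^r\sqrt{Lk}\,2^{-8r}\le2^{-r}\qquad\text{for }ir\le t<(i+2)r,\quad t\le I-k,
\]
if $k$ is large. Taking the $M$-th root proves the claim for $i+1$.

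The values $i\le2L/\gamma$ cover all indices, and $r\ge\gamma k/2$. Therefore \eqref{eq:propagation} implies \eqref{eq:rigidity}.
\end{proof}

\begin{rmk}\label{rmk:bernstein}
The lower bound on $\nel$ cannot be dropped. On one element, the B-splines are the Bernstein polynomials, which are also exponentially ill-conditioned. However, the entries $m_i=(i-1)/p$ define the operator $u\mapsto xu+x(1-x)u'/p$. Its norm is less than $2$ for all $p$, because $\int_0^1x(1-x)(u')^2\le p(p+1)\|u\|_0^2$.
\end{rmk}

\subsection{Dependence on the degree}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:uniform} and \ref{ass:eq} hold. In each of the following statements, $c$ and $C$ are positive and independent of $p$ and $h$.
\begin{enumerate}
\item[(i)] Let $L\ge2$ be an integer, $\theta>0$ and $\nel\le Lk$. Let $\bD$ be any positive diagonal matrix such that $D_{l,\vect i}\ge(1+\theta)D_{l,\vect i'}$ for some component $l$ and some interior $B_{\vect i}$, $B_{\vect i'}$. Then
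\[
\kappa(\bP_{\bD}^{-1}\bA)\ge C^{-1}e^{cp},
\]
where $c$ depends only on $L$, and $C$ only on $L$, $\theta$ and $\Ceq$.
\item[(ii)] For Problems (M) and (E), suppose that some $\rho_l$ is not constant. Then there is $L$ such that $\kappa(\bP_{\Dst}^{-1}\bA)\ge C^{-1}e^{cp}$ on the meshes with $\nel=L(p+1)$.
\item[(iii)] For Problems (M) and (E), suppose that all coefficients are $C^1$ up to the boundary, and that some $\partial_1\rho_l$ is non-zero at a point of the face $\{x_1=0\}$. Then
\[
\kappa(\bP_{\Dst}^{-1}\bA)\ge C^{-1}h^2e^{cp}\qquad\text{whenever }(p+1)h\le C^{-1},
\]
where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal T$ be the operator on $V^{n_c}$ with matrix $\bD^{1/2}$, so that $\bP_{\bD}$ represents $\widetilde a(\mathcal Tu,\mathcal Tv)$, and write $\kappa:=\kappa(\bP_{\bD}^{-1}\bA)$. Fix $l$ and indices $\vect j=(i_2,\dots,i_d)$ of interior B-splines. We compare the Rayleigh quotient of an arbitrary $u$ with that of the eigenfunction $B_{(p,\vect j)}\mathbf e_l$ of $\mathcal T$. Assumption~\ref{ass:eq} gives
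\[
\|\mathcal Tu\|_s\le\Ceq^2\,\kappa^{1/2}D_{l,(p,\vect j)}^{1/2}\,\|u\|_s .
\]
Take $u=v(x_1)\,b_{i_2}(x_2)\cdots b_{i_d}(x_d)\,\mathbf e_l$, with $v\in\mathrm{span}\{b_p,\dots,b_I\}$ and $I:=\min\{\nel,Lk\}$. If $s=1$, we use \eqref{eq:inverse} on the right and the Friedrichs inequality $\|\mathcal Tu\|_0\le Lkh\|\mathcal Tu\|_1$ on the left. For both values of $s$, the univariate operator with entries $(D_{l,(i,\vect j)}/D_{l,(p,\vect j)})^{1/2}$ has therefore $L^2$ norm at most $CLp^3\kappa^{1/2}$. We apply Theorem~\ref{thm:rigidity} and absorb $p^3$ in the exponential:
\[
\Big|\big(D_{l,(i,\vect j)}/D_{l,(p,\vect j)}\big)^{1/2}-1\Big|\le\eta:=Ce^{-cp}\kappa^{1/2}\qquad\text{for }k\le i\le I .
\]
Hence either $\eta\ge1/2$, or
\begin{equation}\label{eq:ratio}
\frac{D_{l,(i,\vect j)}}{D_{l,(i',\vect j)}}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\qquad\text{for }k\le i,i'\le I .
\end{equation}
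The same holds along the other coordinate directions.

In case (i) we have $I=\nel$, and we can pass from $\vect i$ to $\vect i'$ by changing one index at a time. Thus $\eta\ge1/2$ or $1+\theta\le((1+\eta)/(1-\eta))^{2d}$. This bounds $\eta$ from below in terms of $\theta$.

In case (ii) we choose two points at which $\rho_l$ takes different values. The supports of the interior B-splines cover $\Oh$, and $kh=1/L$. By \eqref{eq:rho}, for $L$ large enough the hypothesis of (i) holds with $\theta$ independent of $p$.

In case (iii), the interior entries of $\Dst$ are grid values of a $C^1$ function $\rho_l^h$. It is obtained by translating the B-spline continuously in the quotient \eqref{eq:PD}. Differentiating the numerator or the denominator amounts to differentiating the coefficients. The argument that gave \eqref{eq:rho} thus also gives $\partial_1\rho_l^h=\partial_1\rho_l+o(1)$ as $kh\to0$. For a suitable $\vect j$, the entries with indices $(k,\vect j)$ and $(k+1,\vect j)$ then differ by a factor of at least $1+c'h$, with $c'>0$ independent of $p$ and $h$. Now \eqref{eq:ratio} with $L=2$ gives $\eta\ge c''h$.
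\end{proof}

For instance, (ii) and (iii) apply to the mass matrix of the trapezoid $\mathcal F(\vect x)=(x_1,(1+x_1)x_2)$. For $p\ge2$ the test functions in the proof vanish on $\partial\Oh$, so the theorem also holds with Dirichlet boundary conditions.

\begin{rmk}
In case (iii), a bounded condition number requires $p=O(\log(1/h))$. For Problem (M) this order is sharp. Indeed, if $\varrho$ is Lipschitz, then $(D^{\mathrm{st}}_{1,\vect i})^{1/2}$ differs from $\varrho^{1/2}$ by at most $Ckh$ on the support of $B_{\vect i}$. For $u=\sum c_{\vect i}B_{\vect i}$, \eqref{eq:stab} then gives
\[
\|\mathcal Tu-\varrho^{1/2}u\|_0\le Ckh\,\Big\|\sum|c_{\vect i}|B_{\vect i}\Big\|_0\le Ckh\,(k2^k)^d\|u\|_0 .
\]
So the condition number tends to $1$ when $h\to0$ and $p\le\log_2(1/h)/(d+1)$.
\end{rmk}

\subsection{Dependence on the mesh-size}

In Problem (E), the weights $\omega_i$ in \eqref{eq:freeze} change near the boundary. The standard scaling therefore has a boundary layer, which acts on functions that do not vanish there.

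\begin{prop}\label{prop:h}
Consider Problem (E) under Assumption~\ref{ass:uniform}, with fixed $p\ge2$. Suppose that $[\fC_l]_{1,1}/[\fCt_l]_{1,1}\ne\rho_l$ for some $l$ at some point of the face $\{x_1=0\}$. Then there is $c>0$ such that $\kappa(\bP_{\Dst}^{-1}\bA)\ge c\,h^{-2}$ for all small $h$.
\end{prop}

\begin{proof}
From $b_1=(1-x/h)_+^p$ we get $\omega_1=p^2(2p+1)/(2p-1)>2k$. Since $0\le N_{k-1}\le1$, we have $\|N_k'\|_0^2=\|\Delta N_{k-1}\|_0^2\le2$. As $\|N_k\|_0^2\ge1/k$, it follows that $\omega_k\le2k<\omega_1$.

The quotient in \eqref{eq:freeze} is a linear fractional function of $\omega_{i_1}$. By the hypothesis it is not constant, hence it is injective. By continuity,
\[
\big|(D^{\mathrm{st}}_{l,(1,\vect j)})^{\pm1/2}-(D^{\mathrm{st}}_{l,(k,\vect j)})^{\pm1/2}\big|\ge c
\]
for at least $c\,h^{1-d}$ indices $\vect j$. Let $w^\pm:=\sum_{\vect i}(D^{\mathrm{st}}_{l,\vect i})^{\pm1/2}B_{\vect i}$. For each such $\vect j$, some B-spline coefficient of $\partial_1w^\pm$ has modulus at least $c/h$. The stability of the B-spline basis at fixed degree gives $\|w^\pm\|_1^2\ge c/h$. Therefore the quotient $\widetilde a(\mathcal T\vect u,\mathcal T\vect u)/a(\vect u,\vect u)$ is at least $c/h$ for $\vect u=\mathbf e_l$, and at most $h/c$ for $\vect u=w^-\mathbf e_l$.
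\end{proof}

For $d=3$, the restriction of $\tr\fCt_l/[\fCt_l]_{1,1}$ to the face is the sum of a function of $x_2$ and a function of $x_3$. If $\tr\fC_l/[\fC_l]_{1,1}$ is not of this form, then Proposition~\ref{prop:h} applies to every separable approximation.

\section{Scaling in a basis of Gauss--Lobatto type}\label{sec:pos}

From now on the knots and their multiplicities are arbitrary. We set
\[
\tau:=h/\pi,\qquad\delta:=(p+1)h/2 .
\]

\subsection{The basis and the preconditioner}

Let $n:=\dim\mathcal S$ and $\mathcal S_0:=\mathcal S\cap H^1_0(0,1)$. For a weight $w$ we define
\[
\langle u,v\rangle_w:=\int_0^1w\,(uv+\tau^2u'v') .
\]
Let $\psi_2,\dots,\psi_{n-1}$ be a basis of $\mathcal S_0$ made of solutions of the symmetric definite eigenproblem
\begin{equation}\label{eq:eig}
\langle\psi_i,v\rangle_x=\zeta_i\,\langle\psi_i,v\rangle_1\qquad\forall\,v\in\mathcal S_0 .
\end{equation}
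The eigenvalues lie in $(0,1)$, and we regard them as nodes. We add the nodes $\zeta_1:=0$ and $\zeta_n:=1$. The functions $\psi_1,\psi_n\in\mathcal S$ are defined by \eqref{eq:eig} and by the boundary values $\psi_1(0)=\psi_n(1)=1$, $\psi_1(1)=\psi_n(0)=0$. They exist and are unique, because $\langle\cdot,\cdot\rangle_x$ and $\langle\cdot,\cdot\rangle_{1-x}$ are positive definite. Tensor products give a basis $\Psi_{\vect i}$ of $V$ and a grid of nodes $\vect\zeta_{\vect i}$.

We write the scaling function as $e^g$, and we assume that the real function $g$ is given on $\Oh$ by a series
\begin{equation}\label{eq:g}
g(\vect x)=\sum_{\vect\xi\in\pi\mathbb Z^d}\widehat g_{\vect\xi}\,e^{\ii\vect\xi\cdot\vect x},\qquad
\widehat g_{-\vect\xi}=\overline{\widehat g_{\vect\xi}},\qquad
\|g\|_*:=\sum_{\vect\xi}(1+|\vect\xi|)^{s+1}|\widehat g_{\vect\xi}|<\infty,
\end{equation}
where $|\vect\xi|:=\sum_q|\xi_q|$. Any $g\in H^r(\Oh)$ with $r>s+1+d/2$ has such an expansion, since it extends to a function of period $2$ with the same regularity. The natural choice is $g=\frac12\log\rho_l$, or a smooth approximation of it if the geometry is less regular. Let $g^\delta$ be the partial sum of \eqref{eq:g} over $\delta|\vect\xi|\le1$. The new scaling is the operator on $V$ defined by
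\begin{equation}\label{eq:Tg}
T_g\Psi_{\vect i}:=e^{g^\delta(\vect\zeta_{\vect i})}\,\Psi_{\vect i}.
\end{equation}
If $n_c>1$, each component has its own function $g_l$, and $\|g\|_*:=\max_l\|g_l\|_*$. Denoting by $\bT_g$ the matrix of $T_g$ in the B-spline basis, the preconditioner that we propose is
\begin{equation}\label{eq:Pg}
\bP_g:=\bT_g^T\bAt\,\bT_g .
\end{equation}

\subsection{Fast algorithm}

Let the columns of $W_q$ hold the B-spline coefficients of the functions $\psi_i$ in the $q$-th direction, and let $\mathbf E$ be the diagonal matrix of the factors in \eqref{eq:Tg}. With the notation of \eqref{eq:fd}, we set
\[
\mathbf W:=W_d\otimes\dots\otimes W_1,\qquad\mathbf Z:=(W_d^{-1}U_d)\otimes\dots\otimes(W_1^{-1}U_1).
\]
On each component $\bT_g=\mathbf W\mathbf E\mathbf W^{-1}$, and a system $\bP_g\mathbf u=\mathbf r$ is solved as follows.

\begin{algorithm}[H]
\caption{FD method with the scaling \eqref{eq:Tg}}
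\begin{algorithmic}[1]
\State Setup: compute \eqref{eq:fd}, solve \eqref{eq:eig} in each direction, form $W_q^{-1}U_q$ and $\mathbf E$.
\State $\mathbf r_1=\mathbf E^{-1}\mathbf W^T\mathbf r$.
\State $\mathbf r_2=\mathbf\Lambda^{-1}\mathbf Z^T\mathbf r_1$.
\State $\mathbf u=\mathbf W\mathbf E^{-1}\mathbf Z\,\mathbf r_2$.
\end{algorithmic}
\end{algorithm}

Suppose that there are $n$ B-splines in each direction. The sum $g^\delta$ has $O(n)$ modes per direction, so, given its coefficients, the setup takes $O(n^3+n^{d+1})$ operations. Steps 2--4 contain four Kronecker products, for a total of $8dn^{d+1}+O(n^d)$ operations. The plain FD method needs two such products.

\subsection{Spectral estimates}

Let $X$ be the operator on $\mathcal S$ defined by $X\psi_i=\zeta_i\psi_i$. Checking on the basis, we see that for all $u\in\mathcal S$
\begin{equation}\label{eq:X}
xu-Xu\in H^1_0(0,1),\qquad\langle Xu,v\rangle_1=\langle u,v\rangle_x\quad\forall\,v\in\mathcal S_0 .
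\end{equation}
The key point is that $X$ approximates the multiplication by $x$ in two norms, and that no inverse inequality is needed to prove it.

\begin{lemma}\label{l:position}
For every degree and knot vector, and for all $u\in\mathcal S$,
\[
\|xu-Xu\|_0\le\delta\|u\|_0,\qquad\|(xu-Xu)'\|_0\le\delta\|u'\|_0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Iu(x):=\int_0^xu$. On each knot span, the terms of degree $p+1$ of $xu$ and of $k\,\mathcal Iu$ coincide, and both functions are at least as smooth as $u$. Hence
\begin{equation}\label{eq:volterra}
xu-k\,\mathcal Iu\in\mathcal S .
\end{equation}
Let $Q$ be the $L^2$ projection onto the spline space $\{v':v\in\mathcal S\}$, and set $z:=u-Qu$. By \eqref{eq:sms},
\[
\|z\|_0\le\vartheta:=\min\{\|u\|_0,\tau\|u'\|_0\}.
\]
For $f\in L^2(0,1)$ we have $(\mathcal Iz,f)=(z,\mathcal I^*f-Q\mathcal I^*f)$, so \eqref{eq:sms} also gives $\|\mathcal Iz\|_0\le\tau\vartheta$. Since $z$ has zero mean, $y_0:=k\,\mathcal Iz$ belongs to $H^1_0(0,1)$, and
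\[
\langle y_0,y_0\rangle_1\le2k^2\tau^2\vartheta^2 .
\]
Moreover $xu-y_0\in\mathcal S$, by \eqref{eq:volterra} and because $\mathcal IQu\in\mathcal S$.

Now let $y:=xu-Xu$, so that $y-y_0\in\mathcal S_0$. We split $y$ into its component in $\mathcal S_0$ and the orthogonal one, with respect to $\langle\cdot,\cdot\rangle_1$. The second is also the orthogonal component of $y_0$. As for the first, \eqref{eq:X} gives
\[
\langle y,v\rangle_1=\tau^2\int_0^1uv'=-\tau^2\int_0^1u'v\qquad\forall\,v\in\mathcal S_0,
\]
so its norm is at most $\tau\vartheta$. Altogether, since $k\ge2$,
\[
\|y\|_0^2+\tau^2\|y'\|_0^2\le(2k^2+1)\tau^2\vartheta^2\le\delta^2\vartheta^2 .
\]
The two estimates follow from $\vartheta\le\|u\|_0$ and from $\vartheta\le\tau\|u'\|_0$, respectively.
\end{proof}

Let $X_q$ be the operator on $V$ that applies $X$ in the $q$-th direction, and let $\vect X:=(X_1,\dots,X_d)$. These operators commute, and $T_g=\exp(g^\delta(\vect X))$. We extend them to complex-valued splines.

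\begin{lemma}\label{l:exp}
There is an absolute constant $C$ such that, if $\delta|\vect\xi|\le1$ and $s\in\{0,1\}$, then
\[
\|e^{\ii\vect\xi\cdot\vect X}u-e^{\ii\vect\xi\cdot\vect x}u\|_s\le C\,\delta|\vect\xi|\,(1+|\vect\xi|)^s\,\|u\|_s\qquad\forall\,u\in V .
\]
\end{lemma}

\begin{proof}
Let $Yv:=\vect\xi\cdot(\vect x-\vect X)v$ for $v\in V$. We apply Lemma~\ref{l:position} along coordinate lines, noting that $x_q-X_q$ commutes with the derivatives in the other directions. This gives
\[
\|Yv\|_0\le\delta|\vect\xi|\,\|v\|_0,\qquad\|\nabla Yv\|_0\le\delta|\vect\xi|\,\|\nabla v\|_0 .
\]
Let $\|v\|_{\vect\xi}:=\|v\|_0$ if $s=0$, and $\|v\|_{\vect\xi}:=\|\nabla v\|_0+(1+|\vect\xi|)\|v\|_0$ if $s=1$. In this norm $Y$ is bounded by $\delta|\vect\xi|$, and the multiplication by $e^{\ii t\vect\xi\cdot\vect x}$ is bounded by $2$ for $|t|\le1$. The function $w(t):=e^{-\ii t\vect\xi\cdot\vect x}e^{\ii t\vect\xi\cdot\vect X}u$ satisfies
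\[
w'(t)=-\ii\,e^{-\ii t\vect\xi\cdot\vect x}\,Y\big(e^{\ii t\vect\xi\cdot\vect x}w(t)\big),\qquad\|w'(t)\|_{\vect\xi}\le4\delta|\vect\xi|\,\|w(t)\|_{\vect\xi}.
\]
Gronwall's lemma gives $\|w(1)-u\|_{\vect\xi}\le(e^{4\delta|\vect\xi|}-1)\|u\|_{\vect\xi}$. We multiply by $e^{\ii\vect\xi\cdot\vect x}$ and conclude with $\|v\|_s\le\|v\|_{\vect\xi}\le2(1+|\vect\xi|)^s\|v\|_s$.
\end{proof}

To state the main result of this section, we introduce the condition number of the scaled continuous problem,
\[
\kappa_\infty:=\sup_{u}\frac{\widetilde a(e^gu,e^gu)}{a(u,u)}\;\Big/\;\inf_{u}\frac{\widetilde a(e^gu,e^gu)}{a(u,u)},\qquad0\ne u\in[H^s(\Oh)]^{n_c}.
\]

\begin{theorem}\label{thm:main}
Let $s\in\{0,1\}$ and let $g$ satisfy \eqref{eq:g}. For every degree and all knot vectors,
\begin{equation}\label{eq:mult}
\|T_g^{\pm1}u-e^{\pm g}u\|_s\le C\min\{1,ph\}\,\|u\|_s\qquad\forall\,u\in V^{n_c},
\end{equation}
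where $C$ depends only on $\|g\|_*$. If Assumption~\ref{ass:eq} holds with the same $s$, then
\begin{equation}\label{eq:main}
\kappa(\bP_g^{-1}\bA)\le\kappa_\infty+C'\min\{1,ph\},
\end{equation}
and the spectrum of $\bP_g^{-1}\bA$ lies in $[1/C',C']$, where $C'$ depends only on $\|g\|_*$ and $\Ceq$.
\end{theorem}

\begin{proof}
We prove \eqref{eq:mult} for one component. Let $G:=g^\delta(\vect X)$. For the modes with $\delta|\vect\xi|\le1$ we use Lemma~\ref{l:exp}, and for the others the bound $\|e^{\ii\vect\xi\cdot\vect x}u\|_s\le(1+|\vect\xi|)^s\|u\|_s$. Thus
\[
\|Gu-gu\|_s\le C\sum_{\vect\xi}\min\{1,\delta|\vect\xi|\}(1+|\vect\xi|)^s|\widehat g_{\vect\xi}|\,\|u\|_s\le\eta\,\|u\|_s,\qquad\eta:=C\min\{1,\delta\}\|g\|_* .
\]
The multiplication by $g$ has norm at most $M:=\|g\|_*$ on $H^s(\Oh)$, so $G$ has norm at most $M+\eta$ on $V$. From $G^{j+1}u-g^{j+1}u=(G-g)G^ju+g\,(G^ju-g^ju)$ we obtain by induction
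\[
\|G^ju-g^ju\|_s\le\big((M+\eta)^j-M^j\big)\|u\|_s .
\]
Summing the exponential series gives $\|e^{\pm G}u-e^{\pm g}u\|_s\le e^M(e^\eta-1)\|u\|_s$. Since $\delta\le ph$, this is \eqref{eq:mult}.

In particular $T_g$ and $T_g^{-1}$ are uniformly bounded in $H^s$. With Assumption~\ref{ass:eq}, this gives the bounds on the spectrum. Since $\|u\|_s\le e^M\|e^gu\|_s$, estimate \eqref{eq:mult} also gives
\[
\big|\,\widetilde a(T_gu,T_gu)^{1/2}-\widetilde a(e^gu,e^gu)^{1/2}\big|\le C_1\,ph\;\widetilde a(e^gu,e^gu)^{1/2},
\]
where $C_1$ depends only on $M$ and $\Ceq$. If $C_1ph\le1/2$, then
\[
\kappa(\bP_g^{-1}\bA)\le\kappa_\infty\Big(\frac{1+C_1ph}{1-C_1ph}\Big)^2,
\]
and \eqref{eq:main} follows because $\kappa_\infty\le\Ceq^4e^{4M}$. If $C_1ph>1/2$, then \eqref{eq:main} follows from the bounds on the spectrum.
\end{proof}

For Problem (M) with $g=\frac12\log\varrho$ we have $\kappa_\infty=1$. If $g$ satisfies \eqref{eq:g}, the preconditioner is then asymptotically exact as soon as $p=o(1/h)$, whereas in the situation of Theorem~\ref{thm:lower}(iii) the standard one needs $p=O(\log(1/h))$. To see the gain over no scaling when $s=1$, take $a(u,u)=\int_{\Oh}e^{2g}(|\nabla u|^2+u^2)$ and $\widetilde a(u,u)=\|u\|_1^2$. The product rule gives $\kappa_\infty\le(1+\|\nabla g\|_\infty)^4$, while the unscaled continuous problem has condition number $e^{2(\max g-\min g)}$.

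\begin{rmk}
For Problem (M), the weight-adjusted inverse of \cite{CE} avoids dense univariate matrices. With $Q$ the $L^2$ projection onto $V$, it gives the preconditioned operator
\[
Q\varrho^{-1}Q\varrho=\mathrm{Id}-Q\varrho^{-1}(\mathrm{Id}-Q)\varrho\qquad\text{on }V .
\]
Its eigenvalues are at least $1$, by the Cauchy--Schwarz inequality. If $\log\varrho$ satisfies \eqref{eq:g} with $s=0$, then \eqref{eq:mult} gives $\|(\mathrm{Id}-Q)\varrho^{\pm1}Q\|\le C\min\{1,ph\}$. Hence the condition number is at most $1+C\min\{1,ph\}^2$, for all degrees and knots.
\end{rmk}

\subsection{Application to the All-Floating IETI method}

We return to the multi-patch elasticity problem of \cite{BMST}, with isoparametric spaces, which contain the rigid body motions. For a patch of diameter $H$, let $\mathbf K$ and $\mathbf M$ be the stiffness and mass matrices. Then $\mathbf K+H^{-2}\mathbf M=H^{d-2}\bA$, where $\bA$ is the matrix of Problem (E). Let $\mathbf S$ and $\widetilde{\mathbf S}$ be the Schur complements of $\mathbf K$ and $\bAt$ on the set $\Gamma$ of boundary coefficients.

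AF-IETI solves a symmetric saddle point system with a block-diagonal preconditioner, following \cite{KW}. With exact local solvers, the inverse of this preconditioner has the blocks
\begin{equation}\label{eq:blocks}
\mathcal P_u\diag(\mathbf K+H^{-2}\mathbf M)^{-1}\mathcal P_u^T,\qquad
\mathcal P_\chi\mathbf B_\Gamma\diag(\mathbf S)\,\mathbf B_\Gamma^T\mathcal P_\chi^T .
\end{equation}
Here $\diag$ collects the patches, $\mathbf B_\Gamma$ is the constraint matrix, and $\mathcal P_u$, $\mathcal P_\chi$ are the orthogonal projections onto the subspaces where the system is posed.

Let $\bT_\Gamma$ be the $\Gamma\Gamma$ block of $\bT_g$, and let the columns of $\mathbf R$ be the boundary coefficients of a basis of rigid body motions. Our inexact choice replaces $\mathbf K+H^{-2}\mathbf M$ by $H^{d-2}\bP_g$, and $\mathbf S$ by
\begin{equation}\label{eq:Sigma}
\mathbf\Sigma_0:=\mathbf\Sigma-\mathbf\Sigma\mathbf R(\mathbf R^T\mathbf\Sigma\mathbf R)^{-1}\mathbf R^T\mathbf\Sigma,\qquad
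\mathbf\Sigma:=H^{d-2}\,\bT_\Gamma^T\widetilde{\mathbf S}\,\bT_\Gamma .
\end{equation}
The product with $\widetilde{\mathbf S}$ requires one FD solve with Dirichlet conditions, and the correction has rank at most six.

\begin{prop}\label{prop:ieti}
On each patch, let $g$ satisfy \eqref{eq:g} with $s=1$. Then the condition numbers of AF-IETI with the exact local solvers and with the inexact ones above differ at most by a constant factor. This factor depends only on the Lam\'e coefficients and on the largest values of $\Ceq$, of $\|g\|_*$ and of the Korn constant among the rescaled patches. In particular, it does not depend otherwise on the number or the size of the patches, and it is independent of the degree, the knots and $\mathbf B_\Gamma$.
\end{prop}

\begin{proof}
By scaling we may take $H=1$. Theorem~\ref{thm:main} shows that $\bP_g$ is spectrally equivalent to $\mathbf K+\mathbf M$.

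The splines that vanish on $\partial\Oh$ are spanned by a subset of the $\Psi_{\vect i}$, so $T_g$ maps them onto themselves. It follows that $\mathbf\Sigma$ is the Schur complement of $\bP_g$. Hence, for any boundary vector $\vect\theta$,
\[
\vect\theta^T\mathbf\Sigma_0\vect\theta=\min_{\mathbf v|_\Gamma=\vect\theta}\ \min_{\mathbf z}\ (\mathbf v-\mathbf z)^T\bP_g(\mathbf v-\mathbf z),
\]
where $\mathbf z$ ranges over the rigid body motions. By Theorem~\ref{thm:main} and Korn's inequality, the inner minimum is equivalent to $\mathbf v^T\mathbf K\mathbf v$. Thus $\mathbf\Sigma_0$ is spectrally equivalent to $\mathbf S$.

The exact and inexact versions of \eqref{eq:blocks} therefore define equivalent norms. The condition number is the norm of the saddle point operator, from the solution space to its dual, times the norm of its inverse. It changes at most by a constant factor when one norm replaces the other.
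\end{proof}

The same proof applies with $(\mathbf B_\Gamma\mathbf B_\Gamma^T)^{-1}\mathbf B_\Gamma$ in place of $\mathbf B_\Gamma$ in \eqref{eq:blocks}, which is the variant tested in \cite{BMST}.

\section{Conclusions}\label{sec:con}

We have analyzed the diagonal scaling by which tensor product isogeometric preconditioners include the geometry. In the B-spline basis it is not robust with respect to the degree. The cause is a rigidity property of uniform splines of maximal smoothness on open knot vectors, so neither a smoother parametrization nor other diagonal entries can help. For all-floating local problems, the standard entries can also destroy the robustness with respect to the mesh-size. Both difficulties disappear if the scaling is carried out in the basis \eqref{eq:eig}. For smooth scaling functions, the new preconditioner is robust for arbitrary degree and knots, and its condition number exceeds that of the scaled continuous problem by at most $O(ph)$.

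Some questions remain open. The exponent that our proof of Theorem~\ref{thm:rigidity} provides is very small, and we have determined neither the true rate nor its analogue for non-uniform knots. Proposition~\ref{prop:ieti} compares inexact with exact local solvers, and it does not address the dependence on $p$ of the exact method. Finally, the analysis assumes exact arithmetic, and we have not carried out a numerical comparison of the two scalings.

\end{document}
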